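# A square-root law for the tradeoff between decoding locality and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reliable codes on a binary-input memoryless symmetric channel that is neither noiseless nor useless. Grover showed that if $k$ other channel outputs carry information $\tau$ about each output, then the rate is at least $\tau/(k+1)$ below the capacity $C$. We show that for every fixed $\tau\in(0,C)$ the smallest possible gap has order $1/\sqrt k$. The converse holds for every code and allows adaptively chosen neighborhoods. When $k$ is the mean neighborhood size, the smallest gap has order $\tau^{3/2}/\sqrt k$, uniformly over small $\tau$ and large $k$. For local decoders that recover a given fraction of the code bits with vanishing undetected error, we find the exact leading constant in terms of the channel dispersion. Finally, the $1/\sqrt k$ bound holds for every encoder whose information bits can be estimated locally with a fixed error probability below an explicit threshold. Accumulators and puncturing therefore do not avoid it.

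## I. Introduction

Khandekar and McEliece [1] asked how the decoding effort per bit must grow as the gap $\epsilon$ between rate and capacity shrinks. Building on an observation in [2], Grover [3] related this question to a local property of the code. Suppose that each channel output has a decoding neighborhood of $k$ other outputs, and that this neighborhood lowers its entropy by $\tau$. Then every sequence of codes with vanishing error probability asymptotically satisfies

$$R\le C-\frac{\tau}{k+1}.\tag{1}$$

From this he derived a complexity bound of order $\log(1/\epsilon)$ for LDPC, LDGM and systematic codes. He suggested that codes with an accumulator might escape the argument.

Sahai and Grover [4], and then Grover, Woyach and Sahai [5], treated arbitrary codes and decoder graphs on the binary symmetric channel (BSC) and the Gaussian channel. Their bounds force neighborhoods of size $\Omega(\epsilon^{-2})$ when the bit error probability is as small as the gap. They remain bounded as $R\uparrow C$ if the bit error probability is held fixed, so they do not improve (1) at a fixed level of success. Sason and Wiechman [6] proved that $\Omega(1/\epsilon)$ iterations are needed on the erasure channel (BEC) for several random ensembles with a nonvanishing fraction of degree-two nodes. Their proof uses density evolution and does not apply to arbitrary graphs. Recovery from *noiseless* symbols is a different problem, for which locality of order $\log(1/\epsilon)$ suffices [7].

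This leaves the question of whether (1) has the right order. We show that it does not, on any binary-input memoryless symmetric (BMS) channel with $0<C<\ln2$. In the following summary, constants depend on the channel.

- Neighborhoods of mean size $k$ force $\epsilon\ge c\,\tau^{3/2}/\sqrt k$ (Theorem 1). This is optimal up to a constant for all $\tau\le C/8$ and all sufficiently large $k$. The order $1/\sqrt k$ is optimal for every fixed $\tau\in(0,C)$.
- Neighborhoods of size at most $k$ force $\epsilon\ge c\,\tau/(\sqrt k\,\ln^{3/2}(2C/\tau))$ (Theorem 2).
- Suppose a fraction $\alpha\in(0,1)$ of the code bits is recovered from $k$ other outputs each, with vanishing undetected error. As $k\to\infty$, the smallest gap is $(1+o(1))\Psi(\alpha)\sqrt{V/k}$, where $V$ is the channel dispersion and $\Psi$ is explicit (Theorems 3 and 4).
- For every encoder, an information-bit error probability $p$ below an explicit threshold, reached with neighborhoods of mean size $k$, forces $\epsilon\ge c_p/\sqrt k$ (Theorem 5).

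Several of our tools are known. The random ordering in Section III-A is that of [3]. The identities we integrate are forms of the area theorems of [8], [9], and the qualitative jump of extrinsic information at capacity appears in [10]. The idea that a small neighborhood cannot detect a small change of channel comes from [4]. The normal approximations follow the pattern of [11]. Section IV uses a sample from the posterior, a standard device in statistical physics. The closest earlier result we know to the lemma there is the relation between bit error rate and extrinsic information for systematic codes on the BEC in [12].

Section II fixes the notation. Section III derives the rate bounds, the codes that meet them, and a bound on the number of iterations. Section IV treats success on the information bits, and Section V discusses what remains open.

## II. Notation and Definitions

Logarithms are natural and $h_b$ is the binary entropy function. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathcal N$ is a standard normal variable.

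**The channel.** We fix a BMS channel with inputs $\pm1$ and $0<C<\ln2$. Its output can be replaced by a sufficient statistic, the posterior mean of a uniform input. The channel then takes the form

$$W(dy|x)=(1+xy)\,Q(dy),$$

where $Q$ is a symmetric probability measure on $[-1,1]$. Equivalently, $Y=XT$, where the noise $T$ is independent of $X$ and has law $\nu(dt)=(1+t)Q(dt)$. Put

$$\mu=\int y^2\,dQ=ET=ET^2\in(0,1),\qquad \beta=\frac1{1-\mu},\qquad V=\operatorname{Var}\ln(1+T).$$

We have $C=E\ln(1+T)$. The dispersion $V$ is finite, and it is positive because $\operatorname{Var}T=\mu(1-\mu)>0$. Define

$$\psi(a)=\frac{(1+a)\ln(1+a)+(1-a)\ln(1-a)}2=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)},\qquad \Gamma(m)=\int\psi(my)\,Q(dy).$$

An input of mean $m$ produces the output law $(1+my)Q(dy)$, whose divergence from $Q$ is $\Gamma(m)$. The function $\Gamma$ is even and convex, and $\Gamma(1)=C$. The series gives

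$$\frac\mu2\,m^2\le\Gamma(m)\le Cm^2.\tag{2}$$

**Codes.** A code is any map from $K\le n$ uniform information bits $\mathbf U$ to a word $\mathbf X\in\{\pm1\}^n$. Its rate is $R=(K/n)\ln2$. The output is $\mathbf Y$, and $\mathbf Y_{\sim i}$ omits coordinate $i$. We define the gap by

$$\epsilon=C-\tfrac1nI(\mathbf X;\mathbf Y).$$

If some decoder has block error probability $P_B$, Fano's inequality gives

$$0\le\epsilon-(C-R)\le(P_B+1/n)\ln2.$$

A sequence of codes is *reliable* if $n\to\infty$ and $P_B\to0$. For such a sequence, a lower bound on $\epsilon$ is an asymptotic lower bound on $C-R$, as in (1).

**Neighborhoods.** A neighborhood is a procedure that reads distinct outputs one at a time. It may use the values already read, and an independent random seed, to choose the next position or to stop. Its transcript $O$ consists of the seed, the positions and the values. A fixed set of positions is a special case.

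A family of neighborhoods has *size* $k$ if no member ever reads more than $k$ outputs. It has *mean size* $k$ if the expected number of reads, averaged over the family, is at most $k$. We always take $k\ge1$.

A family $O_1,\dots,O_n$ is *extrinsic* if the $i$th procedure never reads $Y_i$. Its *success* is the averaged form of the parameter in [3]:

$$\tau=\frac1n\sum_{i=1}^nI(Y_i;O_i),\qquad \sigma=\tau/C.$$

Let $J$ be a uniformly random index of the family, and call $(J,\mathbf U,O_J)$ the *view*. A position is chosen before its noise is seen. Hence, for any i.i.d. noise, the view can be generated from $J$, $\mathbf U$, the seed and an independent i.i.d. noise sequence $Z_1,Z_2,\dots$, with $Z_r$ used at the $r$th read.

## III. Upper bounds on the rate and a lower bound on the number of iterations

The proof of (1) counts a neighborhood only when all of it precedes its bit in a random ordering. On a noisy channel, a fraction of order $1/\sqrt k$ of the neighborhood can be missing without destroying the success. We begin by making both statements precise.

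### A. An expression for the gap

Let $S$ contain each $j\ne i$ independently with probability $1-\delta$, and regard the other positions as erased. Put

$$m_i(\delta)=E[X_i\mid S,\mathbf Y_S],\qquad G(\delta)=\frac1n\sum_iE\,m_i(\delta)^2,\qquad A=\int_0^1G(\delta)\,d\delta.$$

The function $G$ is nonincreasing, so $\delta G(\delta)\le A$.

Since $D(W(\cdot|x)\|Q)=C$ for both inputs, $n\epsilon=D(P_{\mathbf Y}\|Q^n)$. Give the positions independent uniform marks in $[0,1]$, and expand this divergence by the chain rule in decreasing order of the marks. When position $i$ has mark $\delta$, its predecessors are distributed as $S$. Therefore

$$\epsilon=\int_0^1\frac1n\sum_iE\,\Gamma(m_i(\delta))\,d\delta\ \ge\ \frac\mu2A.\tag{3}$$

### B. Replacing erasures by noise

Let $\xi(t)=(\mu-t)/(1-\mu)$. Under $\nu$,

$$E\xi=0,\qquad E\xi^2=\mu\beta\le\beta,\qquad -1\le\xi\le2\beta-1.$$

The probability measure $(1+\xi)\nu=\beta(1-t^2)Q(dt)$ is symmetric. A sample from it is therefore a channel output with this noise law, whatever the input was. If the receiver fills each erased position with an independent such sample, it obtains a memoryless channel with noise law

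$$\nu_\delta=(1+\delta\xi)\nu.$$

Write $P_\delta$ and $E_\delta$ for the law of the view and the expectation under this noise.

Let $\mathsf H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $\mathsf H$ is a metric, it satisfies data processing, and $\mathsf H^2\le D$. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-\frac12$, we have $D(\nu\|\nu_\delta)\le\beta\delta^2$ for $\delta\le\frac12$. In the chain rule for $D(P_0\|P_\delta)$, each read contributes $D(\nu\|\nu_\delta)$. Thus every family of mean size $k$ satisfies

$$\mathsf H(P_0,P_\delta)\le\delta\sqrt{\beta k},\qquad 0\le\delta\le\tfrac12.\tag{4}$$

Only the mean size on the original channel enters this bound.

For an extrinsic family, put $f_\delta=E_\delta[X_J\mid J,O_J]$ and $\gamma=E_0f_0^2\le1$. The filled-in transcript is a randomized function of $(J,S,\mathbf Y_S)$, so

$$G(\delta)\ge E_\delta f_\delta^2.\tag{5}$$

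Moreover, $Y_i$ and $O_i$ are independent given $X_i$. Hence

$$\tau=E_0\Gamma(f_0)-\frac1n\sum_i\Gamma(EX_i).\tag{6}$$

By (2), this implies $\gamma\ge\sigma$.

### C. Bound on the rate for a given mean neighborhood size

Consider an extrinsic family of mean size $k$. Let $\Pi_\delta$ be the law of $(X_J,J,O_J)$ under $P_\delta$, and let $\bar\Pi_\delta$ be the law of $(-X_J,J,O_J)$. Conditioning on $(J,O_J)$ gives

$$\mathsf H(\Pi_\delta,\bar\Pi_\delta)^2=2E_\delta\Big[1-\sqrt{1-f_\delta^2}\Big].$$

This lies between $E_\delta f_\delta^2$ and $2E_\delta f_\delta^2$. By (5), the triangle inequality and (4),

$$\sqrt{2G(\delta)}\ge\mathsf H(\Pi_0,\bar\Pi_0)-2\mathsf H(\Pi_0,\Pi_\delta)\ge\sqrt\gamma-2\delta\sqrt{\beta k}.$$

Square this and integrate up to $\delta=\sqrt{\gamma/(4\beta k)}\le\frac12$. The result is $A\ge\gamma^{3/2}/(12\sqrt{\beta k})$. With (3), we have proved the following.

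**Theorem 1.** *On a BMS channel with $0<C<\ln2$, every code that has an extrinsic family of mean size $k$ and success $\tau$ satisfies*

$$\epsilon\ \ge\ \frac{\mu\sqrt{1-\mu}}{24}\cdot\frac{(\tau/C)^{3/2}}{\sqrt k}.$$

### D. Tightening the bound when the neighborhood size is bounded

Now let the extrinsic family have size $k$, an integer, and success $\tau>0$. Put

$$L=\lceil\ln(2/\sigma)\rceil,\qquad b=\frac1{8\beta L^{3/2}\sqrt k}.$$

We will show that

$$A\ge\gamma b/17.\tag{7}$$

*1) The case $k<L$.* Run the procedure on the word with erasures. Let $g=f_0$ if it meets no erased position, and let $g=0$ otherwise. The number $N$ of reads on the unerased word is a function of its transcript, so

$$G(\delta)\ge E[2X_Jg-g^2]=E_0[(1-\delta)^Nf_0^2]\ge(1-\delta)^k\gamma.$$

Thus $A\ge\gamma/(k+1)\ge\gamma/L$, which implies (7).

*2) The case $k\ge L$.* Keep the estimate $f_0$ fixed as the noise changes, and consider the polynomial

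$$F(\delta)=E_\delta[X_Jf_0]=E_0\Big[X_Jf_0\prod_{r=1}^k\big(1+\delta\xi(Z_r)\big)\Big].$$

We recover $F(0)=\gamma$ by extrapolation from the points

$$\delta_j=(2j-1)^2b\le\frac{\sqrt{L/k}}{2\beta}\le\frac12,\qquad j=1,\dots,L.$$

First we bound the extrapolation error. For $\delta\le\frac12$ and noise law $\nu_\delta$, the variables $\zeta_r=\xi(Z_r)/(1+\delta\xi(Z_r))$ are independent and centered, with variance at most $2\beta$. Let $e_L$ be the elementary symmetric polynomial of degree $L$. Its monomials in the $\zeta_r$ are orthogonal, so

$$\frac{|F^{(L)}(\delta)|}{L!}=\big|E_\delta[X_Jf_0\,e_L(\zeta_1,\dots,\zeta_k)]\big|\le\sqrt{\binom kL(2\beta)^L}\le\Big(\frac{2e\beta k}L\Big)^{L/2}.$$

The arithmetic-geometric mean inequality gives $\prod_j\delta_j\le(L^2b)^L$. With the weights $w_j=\prod_{r\ne j}\delta_r/(\delta_r-\delta_j)$, the remainder formula for Lagrange interpolation yields

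$$\Big|\gamma-\sum_jw_jF(\delta_j)\Big|\le\Big(\frac{\sqrt{2e}}8\Big)^L\le e^{-L}\le\frac\gamma2.\tag{8}$$

Next we bound the weights. Wallis's product gives $w_1\le4/\pi$. Using $(2r-1)^2-(2j-1)^2=4(r-j)(r+j-1)$, and then $\frac{1-x}{1+x}\le e^{-2x}$, we find

$$|w_j|=\frac{w_1}{2j-1}\prod_{r=1}^{j-1}\frac{L-r}{L+r}\le\frac{4\,e^{-j(j-1)/L}}{\pi(2j-1)}.\tag{9}$$

It remains to bound the values $F(\delta_j)$. For $q>1$, Hoeffding's lemma gives $E_0(1+\delta\xi)^q\le e^{q^2\delta^2\beta^2/2}$. Since $|f_0|\le1$ and $\ln(1/\gamma)\le L$, Hölder's inequality gives

$$E_\delta f_0^2\le\gamma^{1-1/q}e^{qk\delta^2\beta^2/2}\le\gamma\exp\Big(\frac Lq+\frac{qk\delta^2\beta^2}2\Big).$$

At $\delta=\delta_j$, take $q=\sqrt{2L/k}/(\beta\delta_j)\ge2\sqrt2$. The exponent becomes $\beta\delta_j\sqrt{2kL}\le(2j-1)^2/(2L)$. By Cauchy–Schwarz, (5) and $G(\delta_j)\le A/\delta_j$,

$$|F(\delta_j)|\le\sqrt{G(\delta_j)\,E_{\delta_j}f_0^2}\le\frac{\sqrt{\gamma A/b}}{2j-1}\,e^{(2j-1)^2/(4L)}.\tag{10}$$

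Combine (8), (9) and (10), noting that $(2j-1)^2/4=j(j-1)+\frac14$:

$$\frac\gamma2\le\frac4\pi e^{1/4}\sqrt{\gamma A/b}\,\sum_{j\ge1}\frac1{(2j-1)^2}=\frac\pi2e^{1/4}\sqrt{\gamma A/b}.$$

Since $\pi^2\sqrt e<17$, this proves (7). Substituting in (3) gives the second bound.

**Theorem 2.** *On a BMS channel with $0<C<\ln2$, every code that has an extrinsic family of size $k$ and success $\tau>0$ satisfies*

$$\epsilon\ \ge\ \frac{\mu(1-\mu)}{272}\cdot\frac{\tau/C}{\lceil\ln(2C/\tau)\rceil^{3/2}\sqrt k}.$$

Both theorems need a noisy channel. On the noiseless channel, disjoint parity checks of length $k+1$ attain (1) with equality.

### E. The exact constant for local recovery

A *recovery rule* of size $k$ is an extrinsic family of size $k$ together with decisions $\hat X_i\in\{+1,-1,?\}$ computed from $O_i$. Its *recovery probability* is $P(\hat X_J=X_J)$, and its *undetected error* is $P(\hat X_J=-X_J)$. For $\alpha\in(0,1)$ and $z=\Phi^{-1}(\alpha)$, define

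$$\Psi(\alpha)=z\Phi(z)+\varphi(z)=\int_0^\infty\Phi(z-x)\,dx=E\max(z,\mathcal N).$$

To obtain a sharp constant, we worsen the channel along a different path. For $0\le s\le\frac12$, let the noise law be

$$\nu^s(dt)\propto(1+t)^{1-s}Q(dt),$$

and write $P^s$ and $E^s$ accordingly.

*1) The area identity along this path.* Write $|T|=\tanh\theta$ with $\theta\in[0,\infty]$. The new channel is BMS, and its posterior mean has magnitude $a=\tanh((1-s)\theta)$. Its function $\Gamma$ is therefore $\Gamma_s(m)=E^s\psi(ma)$. Differentiation gives

$$\kappa_s(m):=-\partial_s\Gamma_s(m)=\operatorname{Cov}^s\big(\ln(1+T),\psi(ma)\big)+E^s\big[\theta(1-a^2)\,m\operatorname{artanh}(ma)\big].\tag{11}$$

The last integrand is taken to be zero at $\theta=\infty$. It is nonnegative and at most $\theta^2\operatorname{sech}^2(\theta/2)$, which is bounded. The function $(1+t)^{1-s}\ln(1+t)$ is also bounded. Dominated convergence justifies (11) and shows that $\kappa$ is continuous on $[0,\frac12]\times[-1,1]$.

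The covariance in (11) is nonnegative as well. With $r=1-s$,

$$E^s[\ln(1+T)\mid\theta]=\theta\tanh r\theta-\ln\cosh\theta.$$

Since $\tanh\theta-\tanh r\theta\le(1-r)\theta\operatorname{sech}^2r\theta$, the derivative of this expression is at least $(2r-1)\theta\operatorname{sech}^2r\theta\ge0$. The covariance is thus taken between two nondecreasing functions of $\theta$.

At $s=0$ and $m=\pm1$, the two terms of (11) are the variance of the conditional mean and the mean of the conditional variance of $\ln(1+T)$ given $\theta$. Hence

$$\kappa_s(m)\ge0,\qquad \kappa_0(\pm1)=V.\tag{12}$$

Give each position its own parameter $s_i$, and let $m_i=E[X_i\mid\mathbf Y_{\sim i}]$ under these parameters. Then

$$I(\mathbf X;\mathbf Y)=I(\mathbf X;\mathbf Y_{\sim i})+\Gamma_{s_i}(1)-E\,\Gamma_{s_i}(m_i).$$

Neither the first term nor the law of $m_i$ depends on $s_i$. The partial derivative in $s_i$ is therefore $E\kappa_{s_i}(m_i)-\kappa_{s_i}(1)$, which is continuous in all the parameters by dominated convergence. When all parameters equal $s$, it follows that the gap $\Gamma_s(1)-I(\mathbf X;\mathbf Y)/n$ has derivative $-E^s\kappa_s(m_J)$. The gap is nonnegative at $s=\frac12$, so

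$$\epsilon\ge\int_0^{1/2}E^s\kappa_s(m_J)\,ds.\tag{13}$$

*2) Change of measure.* Fix $x>0$, let $s=x/\sqrt{kV}$, and let $k\to\infty$. Put $\Lambda=\prod_{j\le k}(d\nu^s/d\nu)(Z_j)$. We have

$$\ln E_0(1+T)^{-s}=-sC+s^2V/2+O(s^3).$$

By the central limit theorem, $\ln\Lambda$ converges in law to $x\mathcal N-x^2/2$ under the original noise.

Let $g$ be a function of the view with values in $[0,1]$. For every $\lambda>0$, we have $g\Lambda\ge\lambda g-(\lambda-\Lambda)^+$. Take $\lambda=e^{xz-x^2/2}$ and pass to the limit in the expectation. This gives

$$\liminf E_0g\ge\alpha\quad\Longrightarrow\quad\liminf E^sg\ge E\big[e^{x\mathcal N-x^2/2};\,\mathcal N\le z\big]=\Phi(z-x).\tag{14}$$

*3) The bound.* Suppose that the recovery probabilities have lower limit at least $\alpha$ and that the undetected errors tend to zero. By (14), the recovery probability under $P^s$ has lower limit at least $\Phi(z-x)$. Applying (14) to $\mathbf 1\{\hat X_J\ne-X_J\}$, at levels arbitrarily close to one, shows that the undetected error under $P^s$ also tends to zero.

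The decision is a function of $J$, $\mathbf Y_{\sim J}$ and the seed. For every $m_0\in(0,1)$, therefore,

$$P^s(\hat X_J=-X_J)\ge\frac{1-m_0}2\,P^s\big(\hat X_J\ne\,?,\ |m_J|<m_0\big).\tag{15}$$

It follows that $\liminf P^s(|m_J|\ge m_0)\ge\Phi(z-x)$. Let $m_0\uparrow1$, and use (12) and the continuity of $\kappa$, to obtain

$$\liminf E^s\kappa_s(m_J)\ge V\,\Phi(z-x).$$

Finally, substitute $s=x/\sqrt{kV}$ in (13) and apply Fatou's lemma.

**Theorem 3.** *Fix a BMS channel with $0<C<\ln2$, and fix $\alpha\in(0,1)$. Consider codes of arbitrary lengths with recovery rules of size $k\to\infty$. If the recovery probability is at least $\alpha-o(1)$ and the undetected error is $o(1)$, then*

$$\liminf_{k\to\infty}\sqrt k\,\epsilon\ \ge\ \sqrt V\,\Psi(\alpha).$$

On the BEC, the same constant applies directly to a fixed success $\tau\in(0,C)$. There both $\Gamma$ and $\kappa_s$ are multiples of $\psi$, and the posterior mean $f_0$ given a transcript does not depend on $s$. The function $g=\psi(f_0)/\ln2$ satisfies $E_0g\ge\tau/C$ by (6), and convexity gives $E^s\kappa_s(m_J)\ge\kappa_s(1)E^sg$. Hence (13) and (14) yield $\liminf\sqrt k\,\epsilon\ge\sqrt V\,\Psi(\tau/C)$ for extrinsic families of size $k$.

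### F. Codes that meet the bounds

We use short blocks that are decodable with probability $\alpha$, followed by just enough redundancy to make the whole code reliable. In this subsection, $o(1)$ refers to $k\to\infty$ with $\alpha$ fixed.

Choose a power of two $M$ with $\ln M=kC-z\sqrt{kV}+O(1)$. Draw a codebook of $M$ independent uniform words of length $k+1$, and send a uniform index. Let $\bar I$ be the mutual information between the index and the output, averaged over codebooks. Put $\imath=\sum_{j=1}^{k+1}\ln(1+T_j)$.

For a word $\mathbf x$ that was not sent, $\prod_j(1+x_jY_j)$ has conditional mean one. Jensen's inequality gives

$$\bar I\ge-E\ln(M^{-1}+e^{-\imath})\ge E\min(\ln M,\imath)-\ln2.$$

By the central limit theorem and uniform integrability,

$$(k+1)C-\bar I\le\sqrt{kV}\,\big(\Psi(\alpha)+o(1)\big).\tag{16}$$

To recover position $i$, test each index for

$$\sum_{j\ne i}\ln(1+x_jY_j)\ge\ln(kM).$$

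If exactly one index passes, output the $i$th bit of its word. Otherwise output "?". The true index passes with probability $\alpha+o(1)$. By Markov's inequality and the union bound, some other index passes with probability at most $1/k$.

By the law of large numbers, there is a finite list of codebooks whose average mutual information is at least $\bar I-1$, and whose two average passing probabilities are within $1/k$ of the ensemble values. Use this list cyclically on $B$ blocks carrying independent messages, where $B$ is a multiple of the length of the list.

The Slepian–Wolf theorem [13] states that an i.i.d. finite-alphabet source can be recovered with vanishing error from memoryless side information and a hash of any rate above the conditional entropy. (Continuous side information can first be quantized.) Apply it with one pass through the list as a source letter. A hash of $B(\ln M-\bar I+2)$ nats then suffices to recover all the messages.

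Append this hash, protected by a channel code of length $\lceil B(\ln M-\bar I+3)/C\rceil$. The resulting sequence is reliable as $B\to\infty$. Since $\bar I\le\ln M$,

$$\lim_{B\to\infty}(C-R)=\frac{C\,\big((k+1)C-\bar I+3\big)}{(k+1)C+\ln M-\bar I+3}\le\frac{(k+1)C-\bar I+3}{k+1}.$$

The right side is bounded by (16). The appended positions form a fraction $O(k^{-1/2})$ of the word, and the rule outputs "?" on them.

We also need the success $\tau$. The argument of (15), applied to $f_0$ on the original channel, gives $E_0\Gamma(f_0)\ge\alpha C-o(1)$. By (3) and convexity, the subtracted term in (6) is at most $\epsilon=o(1)$. We have proved the following.

**Theorem 4.** *Fix a BMS channel with $0<C<\ln2$, and fix $\alpha\in(0,1)$. For every large $k$ there is a reliable sequence of codes, with recovery rules of size $k$, such that*

$$C-R\le\big(\Psi(\alpha)+o(1)\big)\sqrt{V/k}.$$

*The recovery probability is at least $\alpha-o(1)$, the undetected error is $o(1)$, and $\tau\ge\alpha C-o(1)$. The information bits can be estimated from the $k+1$ outputs of their own blocks with average error probability at most $1-\alpha+o(1)$.*

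Thus the constant in Theorem 3 is exact, as is its version for $\tau$ on the BEC. For every fixed $\tau\in(0,C)$, the order $1/\sqrt k$ in Theorems 1 and 2 is optimal. Since $\Psi(\alpha)\sim\alpha/\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$, Theorem 2 is within a factor $O(\ln(2C/\tau))$ of the optimum when $k$ is large in terms of $\tau$.

Theorem 1 is optimal in both parameters at once. Taking $\alpha=\frac12$, we obtain an integer $k_0$ and a constant $c$ such that every size $k'\ge k_0$ admits a reliable sequence with success at least $C/4$ and gap at most $c/\sqrt{k'}$. Let $0<\sigma\le\frac18$ and $k\ge k_0$. Use this sequence, with $k'=\lfloor k/(8\sigma)\rfloor$, on a fraction of the positions between $4\sigma$ and $8\sigma$. On the other positions, use a capacity-achieving sequence with empty neighborhoods. The combined code has mean size $k$, success at least $\sigma C$, and limiting gap $O(\sigma^{3/2}/\sqrt k)$.

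### G. A lower bound on the number of iterations in terms of the gap

Let the decoder be any graph of maximum degree $d\ge3$, possibly with cycles. Each node initially holds at most one channel output. In each round it exchanges arbitrary messages with its neighbors. After $l$ rounds, a node depends only on the outputs within distance $l$, and there are at most $3(d-1)^l$ of these.

Take the neighborhood of $Y_i$ to be the other outputs within distance $l$ of its node. Theorem 1 gives the following.

**Corollary 1.** *If these neighborhoods have success at least $\tau>0$, then*

$$l\ \ge\ \frac{2\ln(1/\epsilon)-c'}{\ln(d-1)},\tag{17}$$

*where $c'$ depends only on the channel and on $\tau$.*

Since $d/\ln(d-1)$ is bounded below, the operation count $dl$ is $\Omega(\log(1/\epsilon))$, uniformly in $d$.

The bound (1) gives (17) with coefficient 1 in place of 2. For fixed $d$ and $\tau\in(0,C)$, the coefficient 2 is optimal in this model. Indeed, for odd $k\to\infty$ there are $d$-regular graphs on $k+1$ vertices with diameter $(1+o(1))\log_{d-1}k$ [14]. Place each block of Theorem 4 on such a graph, with $\alpha>\tau/C$ and $k=O(\epsilon^{-2})$, and let every node collect its whole block.

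## IV. A necessary condition for all encoders to approach capacity

So far, success has been measured on the transmitted bits. With a nonsystematic encoder, a local decoder might learn the information bits while learning nothing about individual transmitted bits. This is the possibility raised in [3] for accumulators. We show that a receiver holding the *whole* output must then be able to predict the transmitted bits, which is all that (3) requires.

Suppose the information bits can be estimated from $\mathbf Y$ with average error probability at most $\eta\le\frac14$. Draw $\mathbf U'$ from the posterior given $\mathbf Y$, conditionally independently of $\mathbf U$, and let $\mathbf X'$ be its codeword. The pairs $(\mathbf U,\mathbf Y)$ and $(\mathbf U',\mathbf Y)$ have the same law. Both messages are therefore within expected relative distance $\eta$ of the estimate, and

$$H(\mathbf U'\mid\mathbf U)\le Kh_b(2\eta)\le nh_b(2\eta).$$

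Put $\rho_i=X_iX_i'$. The noise variables $T_i=X_iY_i$ are independent of one another and of $\mathbf U$, so

$$\sum_iI(\rho_i;T_i)\le I(\mathbf U,\mathbf U';\mathbf T)=I(\mathbf U';\mathbf T\mid\mathbf U)\le nh_b(2\eta).\tag{18}$$

We now bound each term on the left from below. Let $m_i=E[X_i\mid\mathbf Y_{\sim i}]$ and $\hat m_i=E[X_i\mid\mathbf Y]$. We have $E[\rho_iT_i]=E[X_i'Y_i]=\mu$ and $E\rho_i=E\hat m_i^2$. Hence

$$\operatorname{Cov}(\rho_i,T_i)=\mu\,E[1-\hat m_i^2].$$

Bayes' rule gives $\hat m_i=(m_i+Y_i)/(1+m_iY_i)$. For $|m_i|<1$, the symmetry of $Q$ then gives

$$E[1-\hat m_i^2\mid m_i]=(1-m_i^2)\int\frac{1-y^2}{1-m_i^2y^2}\,Q(dy)\ge(1-\mu)(1-m_i^2).$$

The resulting inequality is trivial when $|m_i|=1$. In the other direction, the Cauchy–Schwarz and Pinsker inequalities give

$$\operatorname{Cov}(\rho_i,T_i)^2\le\operatorname{Var}(T_i)\operatorname{Var}\big(E[\rho_i\mid T_i]\big)\le2\mu(1-\mu)\,I(\rho_i;T_i).$$

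Thus $\mu(1-\mu)(1-Em_i^2)^2\le2I(\rho_i;T_i)$. Averaging over $i$, and using Jensen's inequality and (18), proves the following.

**Lemma 1.** *For every code on a BMS channel with $0<\mu<1$, an average information-bit error probability of at most $\eta\le\frac14$ implies*

$$1-G(0)\le\sqrt{\frac{2h_b(2\eta)}{\mu(1-\mu)}}.$$

Define $p^*\in(0,\frac14)$ by

$$2h_b(2p^*)=\mu(1-\mu).\tag{19}$$

Suppose now that each information bit is estimated from its own neighborhood, which may read any positions. Let this family have mean size $k$, and let the average error probability be at most $p<p^*$. Choose $c_0\in(0,\frac12]$, depending only on $p$ and $\mu$, so small that

$$\eta:=(\sqrt p+c_0\sqrt\beta)^2\le\tfrac14,\qquad u:=\sqrt{\frac{2h_b(2\eta)}{(1-c_0)\mu(1-\mu)}}<1.$$

Put $\delta=c_0/\sqrt k$. Every event $\mathcal E$ determined by the view satisfies

$$\sqrt{P_\delta(\mathcal E)}\le\sqrt{P_0(\mathcal E)}+\mathsf H(P_0,P_\delta).$$

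By (4), the local estimates have average error probability at most $\eta$ under the noise $\nu_\delta$.

Consider the original channel followed by erasure with probability $\delta$. Its receiver can also attain error probability at most $\eta$, by filling in the erasures as in Section III-B. This channel is BMS with parameter $\mu'=(1-\delta)\mu$, and $\mu'(1-\mu')\ge(1-c_0)\mu(1-\mu)$. Its value of $G(0)$ is our $G(\delta)$, so Lemma 1 gives $G(\delta)\ge1-u$. By (3),

$$\epsilon\ge\frac\mu2\,\delta G(\delta)\ge\frac{\mu c_0(1-u)}{2\sqrt k}.$$

**Theorem 5.** *Fix a BMS channel with $0<C<\ln2$, and fix $0<p<p^*$, with $p^*$ given by (19). There is $c_p>0$ with the following property. If the information bits of a code can be estimated with average error probability at most $p$ from neighborhoods of mean size $k$, then*

$$\epsilon\ge c_p/\sqrt k.$$

*In particular, every decoder of Section III-G that reaches information-bit error probability $p$ in $l$ rounds satisfies (17), with $c'$ depending only on the channel and on $p$.*

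Theorem 4 shows that the order $1/\sqrt k$ is again optimal. For the BSC with crossover probability $0.11$, equation (19) gives $p^*>0.012$. Some threshold is unavoidable: on this channel, a systematic capacity-achieving code reaches error probability $0.11$ with $k=1$.

## V. Discussion and Conclusions

On every BMS channel that is neither noiseless nor useless, a fixed amount of success from $k$ outputs costs a rate loss of order $1/\sqrt k$. The reason is that a local decoder cannot detect a channel change of order $1/\sqrt k$, and the area identity charges for its success over that whole range. When the bit error level is below $p^*$, no choice of encoder avoids this loss.

Our bounds concern neighborhood sizes and numbers of rounds. They do not bound the amortized work of a decoder that leaves most of its edges idle. They also do not establish the $\frac1\epsilon\log\frac1\epsilon$ complexity law conjectured in [1]. By Section III-G, such a law at a fixed level of success needs further restrictions on the graph or on the computation at its nodes.

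Three questions remain open here: the correct power of $\ln(1/\tau)$ in Theorem 2, the exact constant in terms of $\tau$ on channels other than the BEC, and the best threshold in Theorem 5.
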